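\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\closedefi}{\hfill$\bullet$}
\newcommand{\SLCS}{\texttt{SLCS}}
\newcommand{\ICRL}{\texttt{ICRL}}
\newcommand{\MLR}{\texttt{MLR}}
\newcommand{\FOR}{\texttt{FOR}}
\newcommand{\FOCR}{\texttt{FOCR}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\tp}{\mathrm{tp}}

\title{On Expressive Completeness for Quasi-Discrete Closure Spaces:\\
a van Benthem Theorem for Forward Reachability,\\
and its Failure for Conditional Reachability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quasi-discrete closure models are reflexive directed graphs with labelled points.
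Their modal logics of proximity and reachability are known to distinguish exactly the non-bisimilar points when infinite conjunctions are allowed.
We ask whether the finitary logics express all bisimulation-invariant properties of a natural larger language.
(i)~For unconditional reachability in one direction they do. A first-order formula over the edge relation and its reflexive transitive closure is invariant under one-directional bisimilarity, over all finite and infinite models, if and only if it is equivalent to a modal formula with a one-step modality and a reachability modality.
(ii)~For conditional reachability they do not. There is a bisimulation-invariant first-order formula with conditional reachability that is expressible neither in the spatial logic \SLCS{} nor in CTL, even on finite models.
(iii)~On directed models, the formulas of \SLCS{} that are invariant under compatible-path bisimilarity are not generated by any family of invariant modalities of bounded arity. In particular, finitary \ICRL{} does not express them all, and some stutter-invariant CTL formula cannot be written without the next operator.
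\end{abstract}

\section{Introduction}

Spatial model checking evaluates modal formulas on images, maps and other discrete spaces~\cite{CLLM16}.
Typical formulas say that a point is next to a region, or that a region can be reached from it along a path satisfying some condition.
Since the models are large, one wants to minimise them first, and this requires an equivalence that preserves the formulas of interest~\cite{CGLMV26}.

Ciancia, Latella, Massink and de Vink~\cite{CLMV25} study three such equivalences on quasi-discrete closure models (QdCMs).
CM-bisimilarity matches single steps in one direction.
CMC-bisimilarity matches them in both directions.
CoPa-bisimilarity matches paths in both directions, ignoring how long they stay among equivalent points.
For each of the three they prove a Hennessy--Milner theorem: two points are equivalent exactly when they satisfy the same formulas of an infinitary modal logic.

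Such a theorem says which \emph{points} a logic can tell apart.
It does not say which \emph{properties} can be written as finite formulas.
For basic modal logic, the second question is answered by van Benthem's theorem~\cite{vB83}: every first-order property that is invariant under bisimilarity is modally definable.
We study the corresponding question for reachability.
If a requirement is stated in first-order terms, using edges and paths, and it survives minimisation, can it always be given to the model checker?

The usual proofs do not apply.
Reachability destroys both compactness and locality.
Unravelling a model into a tree is not enough either, because first-order logic can inspect the unique path between two nodes of a tree.
For instance, on trees it defines ``until'' from plain reachability.
The answer turns out to depend on whether paths may carry conditions.

\paragraph{\em Contributions.}
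We prove one result for each of the three equivalences. All modal logics in this paper are finitary.
\begin{itemize}
\item Let \FOR{} be first-order logic with the edge relation and unconditional reachability.
Its fragment invariant under one-directional bisimilarity over all models is the modal logic with $\Diamond$ and $\Diamond^*$, that is, with the CTL operators $\mathsf{EX}$ and $\mathsf{EF}$.
This holds for Kripke models and for QdCMs (Theorem~\ref{thm:positive} and Corollary~\ref{cor:positive}).
\item Let \FOCR{} be first-order logic with conditional reachability.
It has a formula that is invariant under one-directional bisimilarity, hence under CMC-bisimilarity, and has no equivalent in \SLCS{} or CTL, even on finite models.
Adding one-directional stutter-invariant modalities of bounded arity to the forward fragment of \SLCS{} does not restore completeness (Theorem~\ref{thm:cmc} and Corollary~\ref{cor:ctl}).
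\item For every $m$, some CoPa-invariant \SLCS{} formula cannot be built from CoPa-invariant modalities of arity at most $m$, even on finite directed models.
The modalities need not be definable in any logic (Theorem~\ref{thm:copa}).
\end{itemize}

\paragraph{\em Further related work.}
The closest characterisation theorems are those of Dawar and Otto for transitive frames~\cite{DO09}, where there is no separate one-step relation, and of Canavoi and Otto for common knowledge~\cite{CO21}, where the relations are symmetric.
Stronger languages give the $\mu$-calculus~\cite{JW96}, PDL~\cite{Car15} and, on trees, CTL$^*$~\cite{MR03}.
We have not found the case of a directed relation together with its transitive closure in the literature.

Our positive proof borrows three ideas.
The induction over mutually reachable types follows the characterisation of $\mathsf{EX}{+}\mathsf{EF}$ on finite trees by Boja\'nczyk and Walukiewicz~\cite{BW06}, and Lemma~\ref{lem:definite} is the counterpart of their solvability condition.
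Lemma~\ref{lem:pdl} is the composition argument of Moller and Rabinovich~\cite{MR03}.
Lemma~\ref{lem:local} adapts Otto's use of locally acyclic covers~\cite{Ott04}.
What we add is a way of embedding the relevant parts of a model into strongly connected models while keeping control of their types.

Peled and Wilke~\cite{PW97} showed that stutter-invariant LTL formulas can be written without the next operator.
Stutter invariance in branching time is studied in~\cite{BCG88,Gro08}.
Our lower bounds descend from the separation of CTL and CTL$^*$~\cite{EH86} and from the theorem that CTL$^*$ has no finite basis of modalities~\cite{RM01}.
The additional difficulty here is to make the hard property both invariant and definable in the ambient language.
A comparable gap between a semantic and a syntactic fragment of CTL appears in~\cite{Boj08}.

\paragraph{\em Structure.}
Section~\ref{sec:prelim} fixes notation and recalls two classical tools.
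Section~\ref{sec:cm} proves the characterisation theorem.
Sections~\ref{sec:cmc} and~\ref{sec:copa} prove the negative results for CMC-bisimilarity and CoPa-bisimilarity.
Section~\ref{sec:conclusions} lists the questions left open.

\section{Preliminaries}\label{sec:prelim}

A \emph{Kripke model} $\M=(X,\to,\mathcal V)$ is a directed graph whose points are labelled by sets of proposition letters.
We identify QdCMs with reflexive Kripke models, by letting $x\to y$ mean that $y$ lies in the closure of $\{x\}$.
A \emph{forward path} is a finite sequence $x_0\to\dots\to x_\ell$ with $\ell\ge0$, and its \emph{intermediate points} are $x_1,\dots,x_{\ell-1}$.
Backward paths use the converse relation.
We write $x\le y$ if a forward path leads from $x$ to $y$.
A set is \emph{forward closed} if no edge leaves it.

\begin{defi}[Bisimilarities]\label{def:bis}
Let $B$ be a symmetric relation that relates only points with the same letters.
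\begin{enumerate}
\item $B$ is a \emph{forward bisimulation} if, whenever $x\mathrel By$ and $x\to x'$, there is $y'$ with $y\to y'$ and $x'\mathrel By'$.
\item $B$ is a \emph{forward stuttering bisimulation} if, whenever $x\mathrel By$ and $x\to x'$, there is a forward path $y=y_0,\dots,y_\ell$ with $x\mathrel By_i$ for $i<\ell$ and $x'\mathrel By_\ell$.
\end{enumerate}
On a QdCM, $B$ is a \emph{CMC-bisimulation} if (1) holds for both $\to$ and its converse.
It is a \emph{CoPa-bisimulation} if (2) holds for both.
In each case, two points are \emph{bisimilar} if some bisimulation of that kind relates them.
\closedefi
\end{defi}

These definitions give the bisimilarities of~\cite{CLMV25}, as shown in Sections~4 and~5 of that paper.
CM-bisimilarity is forward bisimilarity for the converse relation.
We use the forward direction for readability.
Points of different models are compared in their disjoint union.
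A property is \emph{invariant} under an equivalence if equivalent points agree on it.

\begin{defi}[Modal logics]
The formulas of \SLCS{} are
\[
\Phi::=p\mid\neg\Phi\mid\Phi\wedge\Phi\mid\Diamond\Phi\mid\Diamond^-\Phi\mid\zeta\,\Phi[\Phi]\mid\zeta^-\Phi[\Phi].
\]
A point $x$ satisfies $\Diamond\Phi$ if some $y$ with $x\to y$ satisfies $\Phi$.
It satisfies $\zeta\,\Phi_1[\Phi_2]$ if there is a forward path $x=x_0,\dots,x_\ell$ with $x_\ell\models\Phi_1$ and $x_i\models\Phi_2$ for all $i<\ell$.
The modalities $\Diamond^-$ and $\zeta^-$ use the converse relation.
A formula is \emph{forward} if it uses neither of these two.

\ICRL{} is the fragment without $\Diamond$ and $\Diamond^-$.
\MLR{} is the logic with the two modalities $\Diamond$ and $\Diamond^*$, where $\Diamond^*\Phi=\zeta\,\Phi[\mathtt{true}]$.
We write $\Box^*$ for $\neg\Diamond^*\neg$.
The \emph{depth} of a formula is the nesting depth of its modalities.
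\closedefi
\end{defi}

On QdCMs, $\Diamond$ and $\Diamond^-$ are the two ``near'' modalities of~\cite{CLMV25}.
Our presentation of \SLCS{} is equivalent to the one based on the operator $\rho$ and its converse, since $\rho\,\Phi_1[\Phi_2]$ is $\Diamond\,\zeta\,\Phi_1[\Phi_2]$, and $\rho$ in turn defines $\Diamond$ and $\zeta$.

\begin{defi}[First-order logics]
\FOR{} is first-order logic with equality, a unary predicate for each letter, and the relations $\to$ and $\le$.
\FOCR{} has in addition, for each of its formulas $\psi$ with one free variable, a relation $R_\psi(x,y)$.
This relation holds if some forward path from $x$ to $y$ has all its intermediate points satisfying $\psi$.
\closedefi
\end{defi}

Writing out the semantics translates \MLR{} into \FOR{}, and \SLCS{} into \FOCR{}.
Our negative results also cover the following general kind of modality.

\begin{defi}[Invariant operator]
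An \emph{operator of arity $m$} assigns a subset of $X$ to every finite reflexive graph $(X,\to)$ with subsets $S_1,\dots,S_m$.
It is \emph{invariant} under a bisimilarity if its value is always a union of bisimilarity classes of the model whose only letters are $S_1,\dots,S_m$.
A family of operators \emph{generates} the formulas obtained from letters by finitely many applications of these operators and the Boolean connectives.
\closedefi
\end{defi}

For example, $\zeta$ and $\zeta^-$ are CoPa-invariant operators of arity $2$, and they generate \ICRL{}.
The operator $\zeta$ is also invariant under forward stuttering bisimilarity.

We write $\equiv_q$ for agreement on first-order formulas of quantifier rank at most $q$, and use its characterisation by Ehrenfeucht--Fra\"iss\'e games.
Distances and balls refer to the underlying undirected graph.
We need the following consequence of Gaifman's normal form.

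\begin{thm}[\cite{Gai82}]\label{thm:gaifman}
For each finite relational signature and each $q$ there is $r\ge1$ with the following property.
Suppose that the same isomorphism types of pointed $r$-balls occur in two structures.
Suppose also that, in both, each of these types occurs at infinitely many points at pairwise distance greater than $2r$.
Then points of the two structures with isomorphic $r$-balls are $\equiv_q$-equivalent.
\end{thm}

We also need the filtration theorem for propositional dynamic logic (PDL), which contains \MLR{}.

\begin{thm}[\cite{FL79}]\label{thm:fl}
Every finite set of PDL formulas is contained in a finite subformula-closed set $\Sigma$ with the following property.
In any model $\M$, let $\approx$ denote agreement on $\Sigma$.
Then the quotient $\M/{\approx}$, whose edges are the images of those of $\M$, preserves the truth value of every formula in $\Sigma$.
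In particular, PDL formulas that are equivalent on finite models are equivalent.
\end{thm}

\begin{cor}\label{cor:add}
In the situation of Theorem~\ref{thm:fl}, add to $\M$ any set of edges $u\to v'$ such that $u\to v$ already holds for some $v\approx v'$.
Then no formula of $\Sigma$ changes its truth value.
\end{cor}

\begin{proof}
Use induction on formulas.
A path witnessing $\langle\pi\rangle\psi$ in $\M$ is also a witness in the enlarged model.
A witness in the enlarged model projects to one in $\M/{\approx}$, so the formula holds in $\M$.
\end{proof}

\section{CM-Bisimilarity and Unconditional Reachability}\label{sec:cm}

In this section models are arbitrary Kripke models, and bisimilarity is forward bisimilarity.
Fix a finite set of letters and a number $q$.

The \emph{type} of a point is the set of bisimulation-invariant \FOR{} formulas of rank at most $q$ that it satisfies.
The set $Q$ of types that occur in some model is finite.
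Our goal is to define every type in \MLR{}.
For each $\alpha\in Q$, fix a model $\M_\alpha$ with a root of type $\alpha$ from which all its points are reachable.

\begin{defi}[Scheme]
A \emph{scheme} is a model $Z$ in which each point $u$ also carries a set $e(u)\subseteq Q$ of \emph{exits}.
Its \emph{completion} is obtained by adding, for each $u$ and each $\alpha\in e(u)$, a new copy of $\M_\alpha$ and an edge from $u$ to its root.
We write $\tp_Z(u)$ for the type of $u$ in the completion.
\closedefi
\end{defi}

A model is a scheme without exits.
The \emph{label} of a point of a scheme consists of its letters and its exits.
Bisimulations between schemes must preserve labels, so they preserve types.

To \emph{cut} an edge $u\to v$ of $Z$ is to delete it and add $\tp_Z(v)$ to $e(u)$.

\begin{lem}\label{lem:cut}
Cutting any set of edges of a scheme does not change the type of any point.
\end{lem}

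\begin{proof}
In the completion, redirect each selected edge $u\to v$ to a new copy of the submodel reachable from $v$.
This preserves bisimilarity.
It therefore suffices to consider a fixed model $Y$ with rooted models attached by edges into their roots.
We show that the types of the points of $Y$ depend only on the set of types attached at each point.

Replacing all attached models by $\equiv_q$-equivalent rooted models preserves $\equiv_q$, by playing the game separately in each of them.
So we may assume that they are copies of finitely many models.
Merging all copies of the same model preserves bisimilarity.
Only finitely many attached models remain, and we replace them one at a time.

Fix everything except one attached model $\N$.
Fix also a point $y\in Y$ and an invariant formula $\psi$ of rank at most $q$.
Whether $y$ satisfies $\psi$ depends only on the $\equiv_q$-class of the rooted model $\N$.
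It is thus expressed by a formula $\chi(x)$ of rank at most $q$, evaluated at the root of $\N$.
Restrict the quantifiers of $\chi$ to the points reachable from $x$, which does not increase its rank.
The resulting formula is invariant, because bisimilar choices of $\N$ make $y$ bisimilar in the two composite models.
Hence only the type $\alpha$ of the root matters, and $\N$ can be replaced by $\M_\alpha$.
Finally, separating shared copies and removing duplicates preserves bisimilarity.
\end{proof}

Let $\delta(P,S)$ be the type of the one-point scheme with letters $P$, exits $S$ and no edge.
A map $g:Z\to Q$ is \emph{consistent} if, for each point $u$ with letters $P$,
\[
g(u)=\delta\bigl(P,\ e(u)\cup\{g(v)\mid u\to v\}\bigr).
\]
Cutting all edges shows that $\tp_Z$ is consistent.
If $Z$ has no infinite path, it is the only consistent map.
In the presence of cycles there may be others, and much of the proof consists in recognising the correct one.

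\begin{lem}\label{lem:pdl}
Every type is definable in PDL.
\end{lem}

\begin{proof}
Let $T(x)$ be the tree unravelling from $x$ in which every child is repeated countably infinitely often.
Its root is bisimilar to $x$.
We show by induction on $j$ that each $\equiv_j$-class of the rooted tree $T(x)$ is defined by a PDL formula about $x$.
For $j=0$ only the letters of $x$ matter.

The $\equiv_{j+1}$-class of $T(x)$ is determined by the set of $\equiv_j$-classes of the structures $(T(x),y)$.
Let $y_0,\dots,y_\ell=y$ be the branch from the root to $y$.
Removing its edges leaves trees rooted at the $y_i$.
Because children are repeated infinitely often, these trees are isomorphic to the trees $T(y_i)$.
Form the word of their $\equiv_j$-classes, with order, successor, and first and last positions.
By composing games, the $\equiv_j$-class of this word determines that of $(T(x),y)$.

Each $\equiv_j$-class of words is a regular language, and its letters are PDL-definable by induction.
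So PDL can state that some path from $x$ spells a word in that class.
\end{proof}

Given $g:Z\to Q$, call an edge $u\to v$ \emph{grounded} if $g(v)\in e(u)$.

\begin{lem}\label{lem:ground}
Let $g$ be consistent on a finite scheme $Z$.
If every directed cycle contains a grounded edge, then $g=\tp_Z$.
\end{lem}

\begin{proof}
Form a scheme on $Z\times\mathbb N$, with labels inherited from $Z$.
A grounded edge $u\to v$ gives the edges $(u,i+1)\to(v,i)$.
Every other edge gives the edges $(u,i)\to(v,i)$.
This scheme has no infinite path.
The map $(u,i)\mapsto g(u)$ is consistent on it, including at level $0$, where the missing edges are grounded.
Hence $(u,i)$ has type $g(u)$.

Apply Theorem~\ref{thm:fl} to its completion and to PDL definitions of all types.
There are levels $i<j$ such that $(v,i)\approx(v,j)$ for all $v\in Z$.
For each grounded edge $u\to v$, add the edge $(u,i+1)\to(v,j)$.
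By Corollary~\ref{cor:add}, types do not change.

Now cut all edges from level $i+1$ to level $i$.
These edges are grounded, so no exit set changes.
Levels $i+1,\dots,j$ form a forward closed scheme whose projection to $Z$ is a bisimulation.
Thus $\tp_Z=g$.
\end{proof}

The \emph{$0$-profile} of a point of a scheme is its label.
Its \emph{$(j+1)$-profile} consists of its label and the set of $j$-profiles of its successors.
There are finitely many $j$-profiles.
Each determines the shallower profiles, and is defined from labels by a formula of depth $j$ using only $\Diamond$.

Call a scheme \emph{strong} if it is strongly connected and has at least one edge.
On strong schemes reachability is trivial, and locality can be recovered.

\begin{lem}\label{lem:local}
There is $k\ge1$ with the following property.
If the same $k$-profiles occur in two finite strong schemes $Z$ and $Z'$, then points $z\in Z$ and $z'\in Z'$ with the same $k$-profile have the same type.
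\end{lem}

\begin{proof}
Suppose that points of two strong schemes are $\equiv_q$-equivalent in the signature with only $\to$ and the labels.
Then they are $\equiv_q$-equivalent in the completions, with $\le$ included.
Indeed, every point of a strong scheme reaches its entire completion, and a move in an attached model can be answered in the corresponding attached copy.
So we can use Theorem~\ref{thm:gaifman} for this smaller signature.
Let $r$ be its radius, and put $k=2r$.
We replace $Z$ by a bisimilar scheme in two steps, and do the same for $Z'$.

(i) \emph{Recording the past.}
The points of $H(Z)$ are the tuples $(\tau_0,\dots,\tau_r;u)$ such that some path $u_0\to\dots\to u_r=u$ has $r$-profiles $\tau_0,\dots,\tau_r$.
Such a tuple has the label of $u$.
For each edge $u\to v$ it has an edge to $(\tau_1,\dots,\tau_r,\tau;v)$, where $\tau$ is the $r$-profile of $v$.
The projection to $Z$ is a bisimulation.
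The scheme $H(Z)$ is strong: to reach a tuple, walk to the start of a path witnessing it and follow that path.

For $j\le r$, relate two tuples by $E_j$ if their last $j+1$ profile entries agree up to depth $j$.
Tuples related by $E_j$ have the same label.
If $j\ge1$, each successor of one is $E_{j-1}$-related to some successor of the other, by the definition of profiles.
Moreover, both have predecessors, and every predecessor of one is $E_{j-1}$-related to every predecessor of the other.

(ii) \emph{Removing short cycles.}
We build a countable scheme $H^*(Z)$ with a label-preserving homomorphism onto $H(Z)$.
Start with infinitely many isolated points over each point of $H(Z)$.
Then alternate the following operations infinitely often.
\begin{itemize}
\item Give every point infinitely many new successors over each successor of its image, and infinitely many new predecessors over each predecessor of its image.
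\item Join every ordered pair of existing points by a new directed path of length greater than $2r+1$, lying over a path of $H(Z)$.
\end{itemize}
The second operation is possible because $H(Z)$ is strong.
The union is strong, and its projection to $Z$ is a bisimulation.
It has no undirected cycle of length at most $2r+1$, and the initial points stay at pairwise distance greater than $2r$.

Every $r$-ball is therefore a tree in which each kind of neighbour of an inner node occurs countably infinitely often.
By the matching properties of the relations $E_j$, points over $E_r$-related tuples have isomorphic $r$-balls.

(iii) \emph{Comparing the schemes.}
Call paths $u_0,\dots,u_i$ in $Z$ and $u'_0,\dots,u'_i$ in $Z'$ \emph{matched} if $u_j$ and $u'_j$ have the same $(2r-j)$-profile for all $j\le i$.
Matched paths of length $r$ give $E_r$-related tuples.
By hypothesis, every path of length $r$ in either scheme has a match in the other.
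So Theorem~\ref{thm:gaifman} applies to $H^*(Z)$ and $H^*(Z')$.
It shows that matched paths of length $r$ end in points of equal type.

The endpoints of matched paths of length $i<r$ have equal labels, and every extension of one path by a step is matched by an extension of the other.
By consistency and downward induction on $i$, these endpoints also have equal types.
The case $i=0$ is the claim.
\end{proof}

Fix this $k$.
Write $\alpha\rhd\beta$ if $\alpha=\delta(P,S)$ for some $P$ and some $S$ containing $\beta$.
Along every edge of a model, the two types are related by $\rhd$.
A \emph{cluster} is a strongly connected component of the graph $(Q,\rhd)$.

Suppose that a cluster $\Gamma$ contains a $\rhd$-edge, and let $\alpha,\beta\in\Gamma$.
Then there is a chain $\alpha=\alpha_0\rhd\dots\rhd\alpha_\ell=\beta$ with $\ell\ge1$.
Write $\alpha_i=\delta(P_i,S_i)$ with $\alpha_{i+1}\in S_i$.
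Given a point $v$ with $g(v)=\beta$, we may add a path
\[
w_0\to\dots\to w_{\ell-1}\to v
\]
of new points, where $w_i$ has letters $P_i$, exits $S_i$ and value $g(w_i)=\alpha_i$.
We call this a \emph{link from $\alpha$ to $v$}.
The map $g$ is consistent at the new points, and all edges of the link are grounded.

\begin{lem}\label{lem:definite}
Suppose that all points of two finite schemes have types in the same cluster $\Gamma$.
Then points $x_1,x_2$ of these schemes with the same $(k+1)$-profile have the same type.
\end{lem}

\begin{proof}
If no path of length $k+1$ starts at $x_1$, then the two points are bisimilar.
Otherwise such paths start at both, and $\Gamma$ contains a $\rhd$-edge.

Unravel $x_1$ and $x_2$ to depth $k+1$, obtaining trees $T_1$ and $T_2$.
Let $g$ give each node the type of its underlying point.
Call a node \emph{long} if it lies on a branch reaching depth $k+1$, and \emph{short} otherwise.
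Delete each short child of a long node, with its subtree, and add its $g$-value to the exits of its parent.
Replace each node $u$ at depth $k+1$ by a link from $g(u)$ to the root of the other tree.

The result is a finite strong scheme $W$ on which $g$ is consistent.
Every cycle passes through a link, so $g=\tp_W$ by Lemma~\ref{lem:ground}.

The two roots have the same $k$-profile in $W$.
To see this, consider long nodes of $T_1$ and $T_2$ at depth $i\le k$ whose underlying points have the same $(k+1-i)$-profile.
Their children realise the same $(k-i)$-profiles in the original schemes.
Such a profile determines whether the child is long.
Two short children with the same such profile are bisimilar, so they have the same type.
Thus the two nodes have equal labels in $W$, and for $i<k$ their long children can be matched in the same way.

Lemma~\ref{lem:local}, with $Z=Z'=W$, now shows that the roots have the same type.
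\end{proof}

The next lemma improves on Lemma~\ref{lem:ground} inside a cluster: a single exit into the cluster is enough.

\begin{lem}\label{lem:exit}
Let $Z$ be a finite strong scheme, $\Gamma$ a cluster, and $g:Z\to\Gamma$ a consistent map.
If some point $z_0$ has an exit $\beta\in\Gamma$, then $g=\tp_Z$.
\end{lem}

\begin{proof}
Give $Z\times\mathbb Z_{2k+2}$ the edges $(u,i)\to(v,i+1)$ for $u\to v$, and call $i$ the \emph{layer} of $(u,i)$.
Let $\widetilde Z$ be the part reachable from $(z_0,0)$.
It is strong, since any path from $z_0$ extends to a closed path, which can be repeated $2k+2$ times.
Its projection onto $Z$ is a bisimulation, along which we pull back $g$.

Take two copies of $\widetilde Z$.
From the point $(z_0,0)$ of each copy, add an edge to the start of a link from $\beta$ to the point $(z_0,0)$ of the other copy.
Such links exist because $Z$ has an edge and $g$ is consistent.
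Choose the two links to be isomorphic, and assign their points layer $0$.
The result is strong, and $g$ is consistent on it because $\beta\in e(z_0)$.
It has an automorphism $\sigma$ that exchanges the copies and preserves $g$.

To \emph{ground a layer} of a copy is to give each point of that copy in that layer the additional exits $g(v)$ for all its successors $v$.
This keeps $g$ consistent.
Define two schemes:
\begin{itemize}
\item in $W$, ground layer $0$ of the first copy and layer $k+1$ of the second;
\item in $W'$, ground layers $0$ and $k+1$ of the first copy, and nothing in the second.
\end{itemize}
A cycle of $W$ either uses a link or passes through all layers of one copy.
So $\tp_W=g$ by Lemma~\ref{lem:ground}.

The points within $k$ forward steps of a point $u$ of layer $i$ have layers in $\{i,\dots,i+k\}$.
This set contains exactly one of $0$ and $k+1$.
Put $f(u)=u$ in the first case, and $f(u)=\sigma(u)$ in the second.
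Then $f$ is a bijection that preserves $g$, and the $k$-profile of $u$ in $W'$ equals that of $f(u)$ in $W$.
By Lemma~\ref{lem:local}, $\tp_{W'}=g$.

Finally, cut the edge of $W'$ that leaves the second copy.
Its endpoint has type $\beta$, which is already an exit of $z_0$.
The second copy becomes a forward closed scheme equal to $\widetilde Z$.
By Lemma~\ref{lem:cut}, its types are given by $g$, and hence so are those of $Z$.
\end{proof}

We can now add one cluster at a time.

\begin{lem}\label{lem:step}
Let $D\subseteq Q$ be closed under $\rhd$-successors, and suppose that every type in $D$ is definable in \MLR{}.
Let $\Gamma$ be a cluster disjoint from $D$ such that $D\cup\Gamma$ is also closed under $\rhd$-successors.
Then every type in $\Gamma$ is definable in \MLR{}.
\end{lem}

\begin{proof}
For a model $\M$, let $\M^\circ$ be the scheme on the points whose type is outside $D$, obtained by cutting the edges to the remaining points.
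Types are unchanged by Lemma~\ref{lem:cut}.
The domain and the labels of $\M^\circ$ are \MLR-definable in $\M$.
A path of $\M$ that ends in $\M^\circ$ lies entirely in $\M^\circ$.
Therefore every \MLR{} formula about $\M^\circ$ translates into an \MLR{} formula about $\M$.

\emph{Claim.}
Let $\M,\N$ be finite.
Suppose that $x\in\M^\circ$ has type in $\Gamma$, and that $y\in\N^\circ$ satisfies the same \MLR{} formulas of depth at most $k+4$ over the labels.
Then $x$ and $y$ have the same type.

Restrict the two schemes to the points reachable from $x$ and $y$, respectively.
All types in the first then lie in $\Gamma$.
By Lemma~\ref{lem:definite}, the type of each of its points is a function of its $(k+1)$-profile.
Every $(k+2)$-profile of the second scheme occurs in the first.
Applying the same function to the second scheme therefore gives a consistent map $g$ into $\Gamma$, and $g(y)$ is the type of $x$.

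We show that $g$ gives the true types, by induction on the strongly connected components of the second scheme.
Let $Z$ be a component, and assume the assertion for all other components reachable from it.
Cut the edges leaving $Z$.
By induction, $g$ is consistent on the resulting scheme.
There are three cases.
\begin{enumerate}
\item If $Z$ has no internal edge, consistency gives the assertion.
\item If $Z$ is strong and some edge leaves it, then cutting that edge produces an exit in $\Gamma$, and Lemma~\ref{lem:exit} applies.
\item Suppose that $Z$ is strong and no edge leaves it.
Let $T$ be its set of $(k+1)$-profiles, regarded as formulas.
Then $y$ satisfies
\[
\Diamond^*\Box^*\Bigl(\,\bigvee_{\tau\in T}\tau\ \wedge\ \bigwedge_{\tau\in T}\Diamond^*\tau\Bigr),
\]
and so does $x$.
By finiteness, the first scheme has a forward closed component $Z'$ whose set of $(k+1)$-profiles is exactly $T$.
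These profiles show that $Z'$ has an edge.
By Lemma~\ref{lem:local}, each $z\in Z$ has the type of a point of $Z'$ with the same $(k+1)$-profile.
That type is $g(z)$.
\end{enumerate}
This proves the claim.

Up to equivalence there are finitely many formulas of depth at most $k+4$.
So, for each $\alpha\in\Gamma$, the claim gives an \MLR{} formula that defines $\alpha$ on finite models.
By Lemma~\ref{lem:pdl} and Theorem~\ref{thm:fl}, it defines $\alpha$ on all models.
\end{proof}

\begin{thm}\label{thm:positive}
A formula $\varphi(x)$ of \FOR{} is invariant under forward bisimilarity over all Kripke models, finite and infinite, if and only if it is equivalent to a formula of \MLR{}.
\end{thm}

\begin{proof}
Formulas of \MLR{} are invariant.
Conversely, let $q$ be the rank of $\varphi$, and use the letters occurring in it.
Starting from $D=\emptyset$, repeated use of Lemma~\ref{lem:step} shows that every type is definable in \MLR{}.
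The formula $\varphi$ defines a finite union of types.
\end{proof}

\begin{cor}\label{cor:positive}
Theorem~\ref{thm:positive} also holds over the class of all QdCMs.
After reversing the modalities, it characterises the \FOR{} formulas that are invariant under CM-bisimilarity on that class.
\end{cor}

\begin{proof}
Replace $u\to v$ by $u=v\vee u\to v$ in $\varphi$.
The new formula evaluates $\varphi$ on the reflexive closure, so it is invariant over all Kripke models.
Apply the theorem and restrict to reflexive models.
\end{proof}

\begin{rem}\label{rem:finite}
Invariance over finite models alone is not sufficient, as already happens for transitive frames~\cite{DO09}.
The formula
\[
\exists y\,\exists z\,\bigl(x\le y\wedge y\le z\wedge z\le y\wedge p(y)\wedge\neg p(z)\bigr)
\]
is invariant on finite models, where it says that some infinite path alternates between $p$ and $\neg p$ infinitely often.
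It is false at the start of a finite alternating chain.
For any given \MLR{} formula, Corollary~\ref{cor:add} lets us close an alternating cycle in a sufficiently long chain without changing its truth value.
\end{rem}

\section{CMC-Bisimilarity and Conditional Reachability}\label{sec:cmc}

From now on all models are QdCMs.
When defining a model we leave its loops implicit.

The preceding proof made reachability trivial by closing cycles.
A condition on paths can prevent those cycles from being used.
We exploit this to build a formula that first guesses a set by a non-invariant test, and then checks the guess.
The check is designed so that its outcome is invariant.

\begin{defi}[Routes]\label{def:route}
Fix $n\ge3$, a finite set of letters, and a map from its subsets onto the set of \emph{kinds} $\{\mathit{source},\mathit{target}\}\cup\mathbb Z_n$.
A point $u$ whose kind lies in $\mathbb Z_n$ is \emph{coloured}, and $c(u)$ denotes its colour.
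An edge $u\to v$ is a \emph{jump} if both points are coloured and $c(v)-c(u)\notin\{0,1\}$.

A \emph{route} is a forward path that ends in a target and whose intermediate points are coloured.
It is \emph{smooth} if it contains no jump.
A source or coloured point is \emph{good} if a smooth route starts there.
\closedefi
\end{defi}

Let $G$ be the set of good sources.
Let $C$ be the set of sources $x$ for which there is a target $t$ such that some route leads from $x$ to $t$, and all routes from $x$ to $t$ are smooth.
Then $C\subseteq G$.
The set $G$ is invariant under forward bisimilarity.
The set $C$ is definable in \FOCR{}: with $R$ for $R_{\mathit{coloured}}$, it is given by
\[
\mathit{source}(x)\wedge\exists t\,\Bigl(\mathit{target}(t)\wedge R(x,t)\wedge
\neg\exists u\,\exists v\,\bigl(R(x,u)\wedge\mathit{jump}(u,v)\wedge R(v,t)\bigr)\Bigr).
\]

\begin{defi}[The check]
Given a set $S$ of sources, call a point \emph{tagged} if it has a successor in $S$.
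We say that $S$ \emph{passes at $x$} if the following hold for every $y$ with $x\le y$.
\begin{enumerate}
\item[(V1)] If $y$ is coloured and has an edge, other than a jump, to a target or to a tagged coloured point, then $y$ is tagged.
\item[(V2)] If $y$ is a source and has an edge to a target or to a tagged coloured point, then $y\in S$.
\item[(V3)] If $y\in S$, then some route leads from $y$ to a tagged target, and all routes from $y$ to tagged targets are smooth.
\end{enumerate}
Let $\varphi_n(x)$ be the \FOCR{} formula stating that $x\in C$ and that $C$ passes at $x$.
\closedefi
\end{defi}

The only reachability relations needed for $\varphi_n$ are $\le$ and $R$.

\begin{lem}\label{lem:check}
The formula $\varphi_n$ holds at $x$ if and only if $x\in G$ and $G$ passes at $x$.
Consequently, it is invariant under forward bisimilarity.
\end{lem}

\begin{proof}
Only points reachable from $x$ matter, so we restrict attention to them.
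Suppose that $C$ passes.
Applying (V1) backwards along a smooth route shows that every good coloured point is tagged.
By (V2), every good source is then in $C$.
Hence $C=G$.

Suppose instead that $G$ passes.
By (V3), every good source has a route to a tagged target, and all its routes to that target are smooth.
So again $C=G$.
This proves the equivalence.

The check is built from Boolean connectives and statements that a forward path exists with prescribed kinds and prescribed membership in $S$ or in the tagged set.
For the invariant set $S=G$, it is therefore invariant.
\end{proof}

\begin{exa}\label{ex:B}
For $N\ge1$, the model $\mathcal B_N$ has two sources $s,\bar s$, a point $y_c$ of each colour $c$, and points $x_\ell,x'_\ell$ for $0\le\ell\le N$.
The points $x_0,x'_0$ are targets.
For $\ell\ge1$, the points $x_\ell,x'_\ell$ have colour $-\ell\bmod n$.
Points of the same kind have the same letters.
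The edges are:
\begin{enumerate}
\item[(a)] $x_\ell\to x_{\ell-1}$ and $x'_\ell\to x'_{\ell-1}$, for $\ell\ge1$;
\item[(b)] $u\to y_c$, for every coloured $u$ and every $c$;
\item[(c)] $u\to x_\ell$, whenever this edge would be a jump;
\item[(d)] $u\to\bar s$ if $u$ is $x_0$ or some $y_c$, and $u\to s$ for every other point $u$ that is not a source;
\item[(e)] $s\to x'_N$ and $\bar s\to y_{-N}$.
\end{enumerate}
Every route from a point $y_c$ contains a jump, so $G=\{s\}$.
The tagged coloured points are the $x_\ell$ and $x'_\ell$ with $\ell\ge1$.
Thus (V1) and (V2) hold.
The only tagged target is $x'_0$.
The primed chain can be entered only from $s$, so every route from $s$ to $x'_0$ follows that chain, and (V3) holds.
Hence $\varphi_n$ is true at $s$ and false at $\bar s$.
\end{exa}

\begin{lem}\label{lem:B}
Let $n>2^m$ and $N>dn$.
Consider formulas generated by $\Diamond$ and by operators of arity at most $m$ that are invariant under forward stuttering bisimilarity.
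No such formula of depth at most $d$ distinguishes $s$ from $\bar s$ in $\mathcal B_N$.
\end{lem}

\begin{proof}
Let $\sim_h$ be the equivalence with the following classes:
\begin{itemize}
\item the pair $\{s,\bar s\}$;
\item the pairs $\{x_\ell,x'_\ell\}$ for $\ell\le h$;
\item for each $c$, the point $y_c$ together with all $x_\ell,x'_\ell$ of colour $c$ with $\ell>h$.
\end{itemize}
These equivalences become finer as $h$ grows, and letters define unions of $\sim_0$-classes.
It suffices to show, for $h+n<N$, that each modality takes unions of $\sim_h$-classes to unions of $\sim_{h+n}$-classes.

For $\Diamond$, observe that $\sim_{h+1}$-related points have successors in the same $\sim_h$-classes.
This is immediate for the sources and for each pair $x_\ell,x'_\ell$.
Points of the same colour have the same successors by (b) and (c), and a source as successor by (d).
For $\ell>h+1$, the remaining successors of $x_\ell$ and $x'_\ell$ are $\sim_h$-related to points $y_c$, which are already provided by (b).

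Now apply an invariant operator to unions of $\sim_h$-classes.
Let $\lambda(c)$ record which arguments contain $y_c$.
Since $n>2^m$, there are distinct colours $a,b$ with $\lambda(a)=\lambda(b)$.
Since $n\ge3$, we can name them so that $b\ne a+1$.
Choose $j$ with $h<j\le h+n$ such that $x_{j+1}$ has colour $a$.
Then $x_j$ has colour $a+1$, so $y_b\to x_j$ is a jump, and hence an edge.

Call the points $y_c$, and the points $x_\ell,x'_\ell$ with $\ell>j$, \emph{high}.
Coarsen $\sim_j$ to an equivalence $B$ by relating high points whose colours have the same $\lambda$-value.
Related points belong to the same arguments of the operator.
We check that $B$ is a forward stuttering bisimulation.

The two sources match each other's steps directly, as do $x_\ell$ and $x'_\ell$ for $\ell\le j$.
Let $u\mathrel Bu'$ be high, and let $u\to v$.
If $v$ is high, or the edge comes from (c) or (d), then $y_{c(u)}$ has a successor related to $v$.
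We match the step by going from $u'$ to $y_{c(u)}$, which is related to $u$, and then to that successor.
The only other edges are $x_{j+1}\to x_j$ and $x'_{j+1}\to x'_j$.
We match them by $u'\to y_b\to x_j$.

The value of the operator is therefore a union of $B$-classes, and hence of $\sim_{h+n}$-classes.
\end{proof}

It remains to deal with the backward modalities.
We do so by giving every point all possible predecessors.

\begin{lem}\label{lem:past}
Fix finitely many letters, a finite QdCM $\M$, and a number $d$.
There is a finite QdCM $\M^+$, containing $\M$ as a forward closed submodel, in which every \SLCS{} formula of depth at most $d$ is equivalent to a forward formula of depth at most $d$.
\end{lem}

\begin{proof}
Let $\simeq_j$ denote agreement on forward formulas of depth at most $j$, between points of arbitrary QdCMs.
It has finitely many classes, each defined by such a formula.
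Add to $\M$ one new point for each $\simeq_d$-class, with the letters of its members.
For an old point $u$ write $[u]$ for its class, and for a new point put $[u]=u$.
Add an edge from a new point $u$ to a point $v$ whenever some QdCM has an edge from a member of $[u]$ to a member of $[v]$.

Every point $u$ of $\M^+$ belongs to the class $[u]$.
This follows by induction on forward formulas of depth at most $d$.
For a new point, a witnessing path from a member of its class projects to a path of new points.
Conversely, every edge of $\M^+$ is realised between members of the corresponding classes in some model.
So the truth of a $\Diamond$-formula or $\zeta$-formula passes from class to class backwards along a witnessing path.

Let $j\le d$.
We claim that if $u\to v$ and $v\simeq_jv'$ in $\M^+$, then there is $u'\simeq_ju$ with $u'\to v'$.
Temporarily add a point $w$ with the letters of $u$, and with edges to $v'$ and to all successors of $u$.
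Since $v'\simeq_jv$, induction on formulas gives $w\simeq_ju$.
The $\simeq_d$-class of $w$ is a point of $\M^+$ with an edge to $v'$, and we take it as $u'$.

Backward paths can thus be matched step by step up to $\simeq_j$.
So the backward modalities take unions of $\simeq_j$-classes to unions of $\simeq_j$-classes.
By induction, every \SLCS{} formula of depth $j\le d$ defines such a union in $\M^+$.
\end{proof}

\begin{thm}\label{thm:cmc}
Each \FOCR{} formula $\varphi_n$ is invariant under forward bisimilarity, and hence under CMC-bisimilarity, over all QdCMs.
The following hold even for equivalence on finite QdCMs.
\begin{enumerate}
\item The formula $\varphi_5$ is not equivalent to any formula of \SLCS{}.
\item If $n>2^m$, then $\varphi_n$ is not equivalent to any formula generated by $\Diamond$ and by operators of arity at most $m$ that are invariant under forward stuttering bisimilarity.
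\end{enumerate}
\end{thm}

\begin{proof}
Invariance is Lemma~\ref{lem:check}.
Statement (2) follows from Example~\ref{ex:B} and Lemma~\ref{lem:B}.

For (1), take an \SLCS{} formula of depth $d$, and let $N>5d$.
In $\mathcal B_N^+$ it is equivalent to a forward formula of depth at most $d$.
Since $\mathcal B_N$ is forward closed, Lemma~\ref{lem:B} with $m=2$ shows that this formula has the same value at $s$ and $\bar s$.
But $\varphi_5$ still distinguishes them.
\end{proof}

\begin{cor}\label{cor:ctl}
Some bisimulation-invariant \FOCR{} property of Kripke structures is not expressible in CTL, even on finite structures.
\end{cor}

\begin{proof}
Evaluate $\varphi_5$ on the reflexive closure.
On reflexive structures, $\mathsf{EX}$ is $\Diamond$, existential until is $\zeta$, and $\mathsf A[\Phi\,\mathsf U\,\Psi]$ is equivalent to $\Psi$.
So every CTL formula is equivalent on them to a forward \SLCS{} formula.
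\end{proof}

\section{CoPa-Bisimilarity and Modalities of Bounded Arity}\label{sec:copa}

One might still expect a weaker form of completeness: that every CoPa-invariant \SLCS{} formula can be written without the proximity modalities.
This also fails.

We use Definition~\ref{def:route} without sources, so that every point is coloured or a target.
We identify kinds with the Boolean formulas that define them.
A \emph{fork} is a point with an outgoing jump.

\begin{defi}
Put
\begin{align*}
\mathit{fork}&=\bigvee_{b-a\notin\{0,1\}}(a\wedge\Diamond b),
&\mathit{safe}&=\zeta\,\mathit{target}\,[\neg\mathit{fork}],
\end{align*}
where $a,b$ range over $\mathbb Z_n$, and
\[
\Psi_n=\Diamond^*\bigvee_{a\in\mathbb Z_n}
\Bigl(a\wedge\mathit{fork}\wedge\Diamond\bigl(\mathit{safe}\wedge(\mathit{target}\vee a\vee(a+1))\bigr)\Bigr).
\tag*{$\bullet$}
\]
\end{defi}

\begin{lem}\label{lem:fork}
The formula $\Psi_n$ holds at $x$ if and only if a good fork is reachable from $x$.
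It is invariant under forward stuttering bisimilarity, and hence under CoPa-bisimilarity.
\end{lem}

\begin{proof}
A safe point is a target or is good.
So a point satisfying the disjunction in $\Psi_n$ is a good fork.
Conversely, take a smooth route from a good fork, and consider the last fork on it.
The next point is safe, and the edge to it is not a jump.
Hence this last fork satisfies the disjunction.

Goodness is invariant: a matching path has the same sequence of kinds up to repetition, and can be stopped at its first target.
Suppose that $x$ reaches a good point $u$ with a jump $u\to v$, and that $x'$ is bisimilar to $x$.
Then $x'$ reaches a point bisimilar to $u$.
Matching the jump from there gives a path whose last edge joins a point bisimilar to $u$ to a point bisimilar to $v$.
That edge is a jump from a good point.
\end{proof}

\begin{exa}\label{ex:A}
For $N\ge2$, the model $\mathcal A_N$ has a target $x_0$ at level $0$.
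At each level $1\le\ell\le N$, it has a point $x_\ell$ of colour $-\ell\bmod n$ and a point $y_{\ell,c}$ of each colour $c$.
Points of the same kind have the same letters.
For $1\le i\le\ell\le N$ and all colours $c,c'$, the edges are:
\begin{enumerate}
\item[(a)] $x_\ell\to x_{\ell-1}$ and $x_\ell\to y_{\ell,-\ell}$;
\item[(b)] $y_{\ell,c}\to y_{i,c'}$;
\item[(c)] $y_{\ell,c}\to x_i$, whenever this edge would be a jump;
\item[(d)] $y_{N,c}\to x_N$.
\end{enumerate}
No edge increases the level, and the forks are exactly the points $y_{\ell,c}$.
Below level $N$, every route from a fork contains a jump.
At level $N$, the fork $y_{N,-N}$ is good by (d).
Hence $\Psi_n$ is true at $y_{N,0}$ and false at $y_{N-1,0}$.
\end{exa}

Call a subset of $\mathcal A_N$ \emph{uniform above $h$} if membership of a point of level greater than $h$ depends only on its colour.

\begin{lem}\label{lem:A}
Let $n>2^m$ and $h+n<N$.
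A CoPa-invariant operator of arity at most $m$ takes sets that are uniform above $h$ to a set that is uniform above $h+n$.
\end{lem}

\begin{proof}
Let $\lambda(c)$ record which arguments contain the points of colour $c$ above level $h$.
As in Lemma~\ref{lem:B}, choose colours $a\ne b$ with $\lambda(a)=\lambda(b)$ and $b\ne a+1$.
Choose $j$ with $h<j\le h+n$ such that $x_{j+1}$ has colour $a$.
Call a point \emph{high} if its level exceeds $j$.
Let $B$ relate high points whose colours have the same $\lambda$-value, and relate every other point only to itself.
It suffices to show that $B$ is a CoPa-bisimulation with respect to the arguments.
Let $u\mathrel Bu'$ be high.

(i) \emph{Forward steps.}
For every colour $c$ with $\lambda(c)=\lambda(c(u))$, rules (a) and (b) give a path from $u'$ to $y_{j+1,c}$ inside the $B$-class of $u$.
Given $u\to v$, we continue from one of these points.
\begin{itemize}
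\item If $v$ is high, use $y_{j+1,c(u)}\to y_{j+1,c(v)}$.
\item If $v$ is not high and $u=y_{\ell,c}$, the edge comes from (b) or (c). The same rule gives $y_{j+1,c}\to v$.
\item Otherwise $u=x_{j+1}$ and $v=x_j$. Use the jump $y_{j+1,b}\to x_j$.
\end{itemize}

(ii) \emph{Backward steps.}
All predecessors of $u$ are high.
So it is enough that every high point has a high predecessor of each colour.
For $y_{\ell,c}$ this follows from (b).
If $x_\ell$ has colour $c$, it is its own predecessor of that colour.
It has a predecessor of colour $c-1$ by (a), or by (d) if $\ell=N$.
Rule (c) supplies all other colours.
\end{proof}

\begin{thm}\label{thm:copa}
For every $m\ge1$ there is a CoPa-invariant forward \SLCS{} formula with $m+1$ letters that is not equivalent, even on finite QdCMs, to any formula generated by CoPa-invariant operators of arity at most $m$.
In particular, $\Psi_5$ has no equivalent in finitary \ICRL{}.
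\end{thm}

\begin{proof}
Take $n=2^m+1$.
The $n+1$ kinds can be encoded by $m+1$ letters, and $\Psi_n$ is invariant by Lemma~\ref{lem:fork}.
Consider a generated formula of depth $d$, and take $N=dn+2$.
Letters are uniform above $0$, so by Lemma~\ref{lem:A} the formula defines a set that is uniform above $dn$.
It therefore has the same value at $y_{N,0}$ and $y_{N-1,0}$, whereas $\Psi_n$ does not.
\end{proof}

\begin{cor}
Some CTL formula is invariant under stuttering equivalence but is not equivalent to any CTL formula without the next operator, even on finite Kripke structures.
\end{cor}

\begin{proof}
Read $\Diamond\Phi$ as $\Phi\vee\mathsf{EX}\,\Phi$ in $\Psi_5$.
By Lemma~\ref{lem:fork}, the result is invariant under divergence-blind stuttering equivalence, and so under the finer equivalence of~\cite{BCG88}.
On reflexive structures, CTL formulas without next are equivalent to \ICRL{} formulas.
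\end{proof}

\begin{rem}
Directed edges are essential for Theorem~\ref{thm:copa}.
In a symmetric QdCM, contracting each connected set of equally labelled points gives a CoPa-bisimilar model.
In the contracted model, both $\Diamond\Phi$ and $\Diamond^-\Phi$ are equivalent to
\[
\Phi\vee\bigvee_P\bigl(P\wedge\zeta\,(\neg P\wedge\Phi)[P]\bigr),
\]
where $P$ ranges over the complete Boolean descriptions of the letters in use.
Hence, on symmetric models such as images, every CoPa-invariant \SLCS{} formula has an \ICRL{} equivalent.
\end{rem}

\section{Conclusions}\label{sec:conclusions}

The modal logic of one forward step and unconditional forward reachability expresses every \FOR{} property that is invariant under forward bisimilarity over all models.
The corresponding statement for conditional reachability is false, and one Boolean condition on paths is enough to refute it.
For CoPa-bisimilarity on directed models, incompleteness already occurs inside \SLCS{}, and no invariant modalities of bounded arity remove it.
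For model checking, this means that CoPa-minimisation is sound for strictly more \SLCS{} specifications than finitary \ICRL{} can state.

Three questions remain open here.
First, we have not proved Theorem~\ref{thm:positive} for CMC-bisimilarity with both directions of unconditional reachability.
Second, Remark~\ref{rem:finite} shows that a version assuming invariance only over finite models needs further modalities, and we have not determined which.
Third, it would be useful to have a natural syntax for the invariant fragments of Sections~\ref{sec:cmc} and~\ref{sec:copa}.

\end{document}
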